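\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{asmp}{Assumption}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Servo-Based Source Seeking Without Unimodality: Steering a Nonholonomic Vehicle by Power Flux in Planar Reverberant Rooms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for source seeking usually require that the signal, or a local average of it, has a single peak. Reverberation destroys this property. This work replaces it with conservation of energy. We consider a static source in an unknown smooth planar room whose medium, walls and obstacles are passive, and whose outer wall absorbs a power $P>0$. A unicycle drives with curvature equal to a gain $\lambda$ times the lateral upstream power flux. For an acoustic tone, one phase-resolving microphone on a sufficiently short and fast servo arm supplies this flux, however narrow the sweep. We prove that if $\lambda P>2\pi$, then every trajectory meets a wall or a target disk around the source within an explicit distance. The constant $2\pi$ cannot be lowered. Adding a one-bit turning rule gives two controllers which, with sufficiently accurate flux estimates, reach the target without collision from every initial pose outside an arbitrarily thin layer along the walls. The first uses a high gain and no wall sensor, and requires that every wall point absorbs power. The second uses a short-range wall sensor and works for every $\lambda>2\pi/P$. For a unit monopole in a simply connected room with resistive walls, the path length of the second controller is bounded uniformly over all wavenumbers $k\geq1$.
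\end{abstract}

\section{Introduction}

Source seeking asks a vehicle with no position information to find an emitter from local readings of its signal. After the stability analysis of extremum seeking control (ESC) in \cite{krstic}, the problem was solved for nonholonomic vehicles by perturbing the forward velocity \cite{zhang} or the angular velocity \cite{cochran}. James-Kavanaugh, McNamee, Wang and Nili Ahmadabadi \cite{servo} moved the perturbation to a servo arm. They characterized the arm motions from which derivatives can be demodulated, and they measured much shorter reach times. They left closed-loop stability open, modeled the acoustic source in a free field, and reported wall collisions for some initial headings. Convergence of a related partial-scan strategy has since been proved for fields whose only stationary point is the source \cite{wang}.

The fields inside rooms are not of this kind. Reflections create standing waves, and the signal level has local maxima on the scale of a wavelength. Suttner and Krsti\'c \cite{suttner} overcome local extrema by climbing a spatial average of the signal, which transfers the shape assumption to that average. Results with obstacles \cite{angelico,poveda} also restrict the shape of the field. In particular, the global guarantees of Taylor and LaValle \cite{taylor} require concentric level curves. Seeking under multipath fading is studied with ray-tracing models in \cite{wadhwa}.

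The direction in which a signal travels is a known alternative to its level. Acoustic energy flow guides the swarms of \cite{dohner}, and mass flux guides those of \cite{zarzhitsky}. Colvert and Kanso \cite{colvert} steer by the local direction of propagation and prove convergence in a simplified flow. However, the energy streamlines of a sound field can close up into vortices \cite{waterhouse}, which trap a vehicle that follows them. We know of no earlier feedback law that provably finds a source in a general planar reverberant field.

\textit{Main Contribution:}

We keep the vehicle and the servo of \cite{servo}, but drive at constant speed and steer on the power flux. The heading then records how much power has crossed the path. Going once around a simple loop takes one full turn, and for gains above a threshold the energy balance of the loop makes this impossible. For static, passive fields in smooth planar rooms whose outer wall absorbs power, we prove the following.
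\begin{enumerate}
\item Above a sharp gain threshold, every path that avoids the target and the walls obeys an explicit length bound (Theorem~\ref{thm:length}). Local extrema, vortices and stagnation points are all allowed.
\item With accurate enough estimates, the vehicle reaches the target without collision from every pose outside a thin wall layer. At high gain it needs no wall sensor if every wall point absorbs power (Theorem~\ref{thm:blind}). With a short-range wall sensor, every gain above the threshold works (Theorem~\ref{thm:range}).
\item For an acoustic tone, one phase-resolving microphone on a short, fast arm provides the estimates (Proposition~\ref{prop:servo}). For a unit monopole in a simply connected room with resistive walls, the path of the controller with a wall sensor stays bounded as the wavelength tends to zero (Theorem~\ref{thm:uniform}).
\end{enumerate}

Several ideas come from elsewhere. In a free field the steering law is proportional navigation \cite{guelman}. In general it is the equation of a Gaussian thermostat, where the divergence of the field is known to act as a curvature \cite{wojtkowski}. Excluding loops by counting turns underlies the Pledge maze algorithm \cite{abelson} and its error analysis \cite{kamphans}, and our wall term is a continuous version of that algorithm. Escape lengths in nonvanishing incompressible planar fields, for a different strategy, are studied in \cite{steinerberger}.

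\textit{Notation:}

We write $e(\theta)=(\cos\theta,\sin\theta)^T$, $R(\theta)$ for the rotation by $\theta$, and $x^\perp=R(\pi/2)x$. The symbol $|\cdot|$ denotes the norm of a vector or the length of a curve. A prime denotes the derivative with respect to the distance $s$ traveled.

\section{Problem Statement}

The room $\Omega\subset\mathbb{R}^2$ is a bounded, connected, open set with smooth boundary. The boundary consists of an outer wall $\Gamma_0$ and the boundaries of finitely many obstacles. We call all of these walls, and $n$ is the unit normal pointing out of $\Omega$. The target $B\subset\Omega$ is a closed disk of any radius $r_0>0$ centered at the source position $r^*$. The free space is $D=\Omega\setminus B$. The vehicle is the unicycle
\begin{equation}
\dot r_c=v_{com}\,e(\theta),\qquad \dot\theta=\omega_{com},
\end{equation}
modeled as a point that does not disturb the field. It must reach $B$ without touching $\partial\Omega$. It has no map, position measurement or compass.

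The source produces a static power flux $q$. We write $g=-q$ for the upstream flux and $\|q\|_1=\int_D|q|$.

\begin{asmp}\label{as:passive}
The flux $q\in C^1(\overline D;\mathbb{R}^2)$ satisfies $\dv q\leq0$ in $D$ and $q\cdot n\geq0$ on $\partial\Omega$, and
\begin{equation}
P:=\int_{\Gamma_0}q\cdot n>0 .
\end{equation}
\end{asmp}

In words, nothing but the source emits power, and the outer wall absorbs some. Let $d(x)$ be the distance from $x$ to $\partial\Omega$, and let $d_0>0$ be a design parameter.

\begin{asmp}\label{as:estimate}
The vehicle has a body-frame estimate $\hat g(t)$, piecewise continuous in time, such that
\begin{equation}
|\hat g-R(\theta)^Tg(r_c)|\leq\varepsilon
\end{equation}
for as long as $r_c$ remains in $D$ with $d(r_c)\geq d_0/2$.
\end{asmp}

\subsection{Examples of Passive Fields}

\subsubsection{Acoustic Tone}
The complex pressure amplitude $u$ at wavenumber $k>0$ solves
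\begin{equation}\label{eq:helmholtz}
\Delta u+k^2u=-f\ \text{ in }\Omega,\qquad \partial_nu=ik\beta u\ \text{ on }\partial\Omega .
\end{equation}
The wall admittance $\beta$ is smooth, $\re\beta\geq0$, and $\re\beta>0$ somewhere on $\Gamma_0$. Let $B'$ be the disk concentric with $B$ of half the radius. The source $f$ is a monopole $\delta_{r^*}$, a density in $L^2(B')$, or a sum of the two. We assume that it is audible, meaning $u\not\equiv0$ in $D$. Up to a constant factor the flux is
\begin{equation}\label{eq:flux}
q=\im(\bar u\nabla u).
\end{equation}
Then $\dv q=0$ in $D$ and $q\cdot n=k\re\beta\,|u|^2$. If $P$ were zero, $u$ and $\partial_nu$ would vanish on an arc, and unique continuation would give $u\equiv0$ in $D$. Hence Assumption~\ref{as:passive} holds, with all reflection and diffraction included.

\subsubsection{Chemical Plume}
A steady concentration $c\geq0$ with unit diffusivity in a wind $U$ has flux $q=cU-\nabla c$. Decay gives $\dv q\leq0$, and deposition on the walls gives $q\cdot n\geq0$.

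\subsubsection{Room With a Floor and Ceiling}
In a three-dimensional room with vertical walls, let $q$ be the horizontal flux integrated over the height. Absorption by the floor and ceiling contributes a nonpositive term to $\dv q$, so both sign conditions hold.

Our results apply to the last two examples when $q$ is $C^1$, $P>0$ and an estimate is available. We construct an estimator only for the first.

\subsection{Trapping of Streamline Followers}

The obvious use of the flux is $\dot r_c=g(r_c)$. This can fail even for a fully actuated vehicle with exact measurements. Let $x_0\in D$ be a zero of $u$ at which the Jacobian determinant $j_0$ of $(\re u,\im u)$ is nonzero. By \eqref{eq:flux},
\[
q(x)=j_0\,(x-x_0)^\perp+O(|x-x_0|^2).
\]
Since $\dv q=0$, there is a local stream function $\Psi$ with $\nabla\Psi=q^\perp$. It has a nondegenerate extremum at $x_0$, so all nearby streamlines are closed. Every such pressure node therefore traps an open set of initial positions.

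\section{Main Results}

Consider first the ideal steering law
\begin{equation}\label{eq:ideal}
r_c'=e(\theta),\qquad\theta'=\lambda\,g(r_c)\cdot e(\theta)^\perp .
\end{equation}
Where a stream function exists, $g\cdot e^\perp=\nabla\Psi\cdot e$, so $\theta-\lambda\Psi(r_c)$ is constant. The vehicle cannot turn without changing streamlines. This is the mechanism that ejects it from a vortex, and it depends on $g$ not being normalized.

We need a version of \eqref{eq:ideal} that allows estimation errors and corrective turns. A \emph{path} is a curve $\gamma:[0,L]\to D$ with $\gamma'=e(\theta)$, where the real function $\theta$ is continuous apart from finitely many jumps. Fix a Lipschitz function $Z$ on $\overline D$ and define the \emph{defect}
\begin{equation}\label{eq:defect}
z(s)=\theta(s)-\lambda\int_0^sg(\gamma)\cdot e(\theta)^\perp-Z(\gamma(s)).
\end{equation}
The path is \emph{$\eta$-admissible} if $|z(t)-z(s)|\leq\eta$ for all $s,t$. We always take $\eta<\pi/2$, so the jumps of $\theta$ are the exterior angles at the corners. Solutions of \eqref{eq:ideal} are $0$-admissible with $Z=0$.

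Let $F$ be the outward flux of $q$ through a piecewise $C^1$ Jordan curve in $D$. Then
\begin{equation}\label{eq:gap}
\begin{cases}
F\leq0,&\text{if the curve does not enclose }B,\\
F\geq P,&\text{if the curve encloses }B.
\end{cases}
\end{equation}
Both cases follow from Assumption~\ref{as:passive} and the divergence theorem. In the first, apply it to the part of $\Omega$ inside the curve. In the second, apply it to the part outside.

For a straight segment $S\subset D$ with unit normal $\nu$, let
\[
\M(S)=\int_S\big(\lambda|q\cdot\nu|+|\partial_SZ|\big),
\]
where $\partial_S$ is the derivative along $S$. Suppose that an arc $\gamma|_{[s,t]}$ of an $\eta$-admissible path and the segment $S$ from $\gamma(t)$ to $\gamma(s)$ form a Jordan curve without cusps. The segment may be a single point. Let $\sigma=\pm1$ be the orientation of the curve, and let $E$ be the sum of the exterior angles at the junctions. The theorem of turning tangents \cite{hopf,docarmo} says that the total turning of such a curve is $2\pi\sigma$:
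\begin{equation}\label{eq:hopf}
\theta(t-)-\theta(s+)+E=2\pi\sigma .
\end{equation}
The left normal of the curve is $-\sigma$ times its outward normal, so $\oint g\cdot e^\perp=\sigma F$. Substituting \eqref{eq:defect} into \eqref{eq:hopf} gives
\begin{equation}\label{eq:balance}
|2\pi-\lambda F|\leq|E|+\eta+\M(S).
\end{equation}
If $\lambda P\geq4\pi$, the left side is at least $2\pi$ in both cases of \eqref{eq:gap}. Hence
\begin{equation}\label{eq:turn}
|E|+\eta+\M(S)\geq2\pi .
\end{equation}
This inequality keeps different passes of the vehicle apart, which limits the length of the path.

\begin{thm}\label{thm:length}
Let Assumption~\ref{as:passive} hold, let $\lambda P>2\pi$, and set
\begin{equation}\label{eq:m}
m=\left\lceil\frac{2\pi}{\lambda P-2\pi}\right\rceil .
\end{equation}
For $0\leq\eta<\pi/2$, every $\eta$-admissible path has length
\begin{equation}\label{eq:length}
L\leq\frac{m}{1-\sin\eta}\Big(\lambda\|q\|_1+\|\nabla Z\|_1+\frac\pi4|\partial D|\Big).
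\end{equation}
In particular, every solution of \eqref{eq:ideal} that starts in $D$ meets $B$ or a wall within the distance $m(\lambda\|q\|_1+\frac\pi4|\partial D|)$.
\end{thm}

\begin{proof}
Steps 1--3 treat $\lambda P\geq4\pi$, where $m=1$. Call a line \emph{regular} if it avoids the corners and endpoints of $\gamma$ and is nowhere tangent to $\gamma$ or $\partial D$. By Sard's theorem for $C^1$ functions of one variable, for each unit vector $\nu$ the line $\{x\cdot\nu=c\}$ is regular for almost every $c$. The path crosses a regular line finitely many times. At a crossing, let $\vartheta\in[0,\pi/2)$ be the angle between $\gamma'$ and the nearer of $\pm\nu$, and put
\[
b(\vartheta)=\max\{\pi/2-\eta-\vartheta,\,0\}.
\]

\textit{Step 1: Crossings are separated.}
Let $x_1\neq x_2$ be crossings of a regular line. Suppose that $[x_1,x_2]\subset D$ and that the arc of $\gamma$ between them is injective. We claim that
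\begin{equation}\label{eq:separation}
\M([x_1,x_2])\geq b(\vartheta_1),
\end{equation}
where $\vartheta_1$ is the angle at $x_1$. Follow the arc from $x_1$ toward $x_2$, forward or backward in $s$, until it first returns to $[x_1,x_2]$, at a point $x_3$. This subarc and $[x_1,x_3]$ form a Jordan curve. Its exterior angle has magnitude at most $\pi/2+\vartheta_1$ at $x_1$ and less than $\pi$ at $x_3$. Thus \eqref{eq:turn} gives \eqref{eq:separation}.

\textit{Step 2: The path is injective.}
It is locally injective because its corners are smaller than $\pi/2$. If it is not injective, compactness gives $s<t$ with $\gamma(s)=\gamma(t)$ and $t-s$ minimal. Then $\gamma|_{[s,t]}$ is a Jordan curve. If $\gamma'(t-)\neq-\gamma'(s+)$, we have $|E|<\pi$ and $\M(S)=0$, contradicting \eqref{eq:turn}.

In the remaining case let $\nu=\gamma'(s+)$, and take regular lines $\{x\cdot\nu=c\}$ with $c\downarrow\gamma(s)\cdot\nu$. They cross the path at parameters $s_c\downarrow s$ and $t_c\uparrow t$. The angle at $\gamma(s_c)$ tends to zero, and so does the length of $[\gamma(s_c),\gamma(t_c)]$. The left side of \eqref{eq:separation} then tends to $0$ and the right side to $\pi/2-\eta>0$, a contradiction.

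\textit{Step 3: Integration over lines.}
Let $\Lambda$ be a regular line. The set $\Lambda\cap D$ consists of $\frac12\#(\Lambda\cap\partial D)$ intervals. Order the crossings along each interval. Apply \eqref{eq:separation} to each crossing and the next one, and use $b\leq\pi/2$ for the last. This gives
\begin{equation}\label{eq:line}
\sum_{\text{crossings}}b(\vartheta)\leq\M(\Lambda\cap D)+\frac\pi4\,\#(\Lambda\cap\partial D).
\end{equation}
Integrate over $\Lambda=\{x\cdot e(\chi)=c\}$ with $c\in\mathbb{R}$ and $\chi\in[0,\pi)$. Along the path $|dc|=\cos\vartheta\,ds$, so the left side integrates to
\[
2L\int_0^{\pi/2}b(\vartheta)\cos\vartheta\,d\vartheta=2L(1-\sin\eta).
\]
Since $\int_0^\pi|x\cdot e(\chi)|\,d\chi=2|x|$, the first term on the right integrates to $2\lambda\|q\|_1+2\|\nabla Z\|_1$. By the Cauchy--Crofton formula \cite{docarmo}, $\#(\Lambda\cap\partial D)$ integrates to $2|\partial D|$. This proves \eqref{eq:length} for $m=1$.

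\textit{Step 4: Smaller gains.}
Identify the plane with $\mathbb{C}$ so that $r^*=0$. Lift $\gamma$ to the $m$-fold cover
\[
\tilde D=\{\zeta:\zeta^m\in D\}.
\]
Lengths, headings, straight segments, fluxes and $Z$ on $\tilde D$ are defined through the projection $\zeta\mapsto\zeta^m$. The set $\tilde D$ is a plane domain bounded by one outer curve covering $\Gamma_0$ exactly $m$ times, one inner circle, and $m$ copies of each obstacle. So \eqref{eq:gap} holds on $\tilde D$ with $mP$ in place of $P$.

The heading of a curve $\zeta(s)$ is $\arg\zeta'+(m-1)\arg\zeta$. For a Jordan curve in $\tilde D$ that does not enclose $0$, \eqref{eq:hopf} and \eqref{eq:balance} are therefore unchanged. For one that does, $2\pi$ is replaced by $2\pi m$, and
\[
|2\pi m-\lambda F|\geq m(\lambda P-2\pi)\geq2\pi .
\]
Thus \eqref{eq:turn} holds on $\tilde D$, and Steps 1 and 2 apply to the lifted path. Each interval of $\Lambda\cap D$ has $m$ disjoint lifts, and each crossing of that interval lies on exactly one of them. Summing over the lifts gives \eqref{eq:line} with its right side multiplied by $m$. Integrating as before completes the proof.
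\end{proof}

\begin{rem}\label{rem:sharp}
The threshold is sharp. In a circular room with constant $\beta>0$ and a monopole at the center $r^*=0$, symmetry gives $q=Px/(2\pi|x|^2)$. If $\lambda P=2\pi$, every circle in $D$ about the source is a trajectory of \eqref{eq:ideal}. In this example $\lambda P/2\pi$ is the navigation constant of proportional navigation, and $\|q\|_1/P$ is the radius of the room minus $r_0$.
\end{rem}

\section{Nonholonomic Ground Vehicle Controller Design}

Theorem~\ref{thm:length} leaves two tasks: to measure the flux and to keep the vehicle away from the walls.

\subsection{Design of Estimation Filters}

Consider the acoustic field \eqref{eq:helmholtz}. Let $\phi$ be any continuous, nonconstant, $1$-periodic arm angle, and put $p=e(\phi)$. With arm length $a$ and sweep period $T$, we model the microphone output after demodulation at the tone frequency as
\[
y(t)=u\big(r_c+aR(\theta)p(t/T)\big)+w(t),\qquad|w|\leq\bar w\leq1 .
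\]
The output retains the phase, which a sound level reading discards. An unknown constant phase offset cancels in the estimate below.

We use the covariance demodulator of \cite{servo}:
\[
h=A^{-1}Q^{-1}\rho,\qquad\rho=\begin{bmatrix}1\\p\end{bmatrix},\qquad Q=\int_0^1\rho\rho^T,
\]
with $A=\diag(1,a,a)$. The matrix $Q$ is invertible because no line contains an arc of a circle. The vehicle rests during the first sweep. At the end of the $j$-th sweep it computes
\begin{align}
(\hat\xi_0,\hat\xi_1,\hat\xi_2)^T&=\frac1T\int_{(j-1)T}^{jT}h(t/T)\,y(t)\,dt,\nonumber\\
\hat g&=-\im\Big(\overline{\hat\xi_0}\,(\hat\xi_1,\hat\xi_2)^T\Big),\label{eq:estimator}
\end{align}
and it holds $\hat g$ during the next sweep.

\begin{prop}\label{prop:servo}
Fix the field \eqref{eq:helmholtz} and $d_0,\varepsilon>0$. Suppose that $|v_{com}|\leq V$ and $|\omega_{com}|\leq W_0(1+|\hat g|)$ for constants $V,W_0$. For every sufficiently small $a$, the estimate \eqref{eq:estimator} satisfies Assumption~\ref{as:estimate} from the end of the first sweep on, provided that $T$ and $\bar w$ are sufficiently small.
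\end{prop}

\begin{proof}
Take $a\leq\min\{1,d_0,r_0\}/8$. The sensor then stays in a compact subset of $\Omega\setminus B'$, near which $u$ has bounded derivatives. Below, $C$ is independent of $a$, $T$ and $\bar w$. Since $y$ is bounded, $|\hat\xi_0|\leq C$ and $|\hat\xi_1|,|\hat\xi_2|\leq C/a$. Hence $a|\omega_{com}|\leq C$.

Let $\xi\in\mathbb{C}^3$ consist of $u(r_c)$ and $R(\theta)^T\nabla u(r_c)$ at the current time. The estimate in use depends on readings at most $2T$ old. Over that time, $r_c$ and $aR(\theta)$ change by at most $CT$. By Taylor's theorem each such reading equals $\rho^TA\xi+O(a^2+T+\bar w)$. Since $\int_0^1h\rho^TA=I$,
\[
|\hat\xi-\xi|\leq C\big(a+(T+\bar w)/a\big).
\]
The map in \eqref{eq:estimator} is locally Lipschitz and sends $\xi$ to $R(\theta)^Tg(r_c)$, which proves the claim.
\end{proof}

\subsection{Design of Controller}

Take $d_0$ so small that the layer $\{d\leq d_0\}$ avoids $B$ and lies in a tubular neighborhood of $\partial\Omega$. In the layer, define the unit vector $\tau$ by $\tau^\perp=\nabla d$. It points along the nearest wall, with the wall on the right. The control law is
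\begin{equation}\label{eq:control}
\begin{gathered}
v_{com}=V>0,\qquad\omega_{com}=VG_2,\\
G=\begin{bmatrix}G_1\\G_2\end{bmatrix}=\lambda\hat g+\mu\,\mathbf{1}_{\{d<d_0\}}R(\theta)^T\tau .
\end{gathered}
\end{equation}
For $\mu=0$ it uses no information about the walls. For $\mu>0$ it uses the bearing of the nearest wall point whenever that point is closer than $d_0$.

One more rule is needed. In the room of Remark~\ref{rem:sharp}, with $\mu=0$, a vehicle facing directly away from the source would drive straight into the wall.

\textit{Pivot rule:} After each distance $\ell$, the vehicle checks whether $G\neq0$ and $-G$ lies within $\pi/18$ of its forward axis. If so, it stops, turns in place by $\pi/9$ at a fixed rate, and resumes. Successive pivots alternate between left and right, which takes one bit of memory.

Set $Z=\mu\max\{d_0-d,0\}$. The wall term of $G_2$ equals $(Z\circ r_c)'$ almost everywhere. Between pivots, the closed loop is understood as the resulting Lipschitz differential equation for $(r_c,\theta-Z(r_c))$. Because the pivots alternate, their running sum takes only two values. The defect \eqref{eq:defect} along a run of length $L$ therefore varies by at most
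\begin{equation}\label{eq:eta}
\pi/9+\lambda\varepsilon L .
\end{equation}

Let $m$ be given by \eqref{eq:m}. Suppose that $\bar L$ and $\varepsilon$ satisfy
\begin{equation}\label{eq:budget}
\begin{gathered}
\bar L\geq m\big(2\lambda\|q\|_1+2\|\nabla Z\|_1+\pi|\partial\Omega|\big),\\
\lambda\varepsilon\bar L\leq1/6 .
\end{gathered}
\end{equation}

\begin{lem}\label{lem:exit}
Let Assumptions~\ref{as:passive} and \ref{as:estimate}, $\lambda P>2\pi$ and \eqref{eq:budget} hold. Every run starting in $D$ with $d\geq d_0$ meets $B$ or $\{d=d_0/2\}$ within the distance $\bar L$. Until then its defect varies by at most $\pi/6$.
\end{lem}

\begin{proof}
Since $1/6<\pi/18$, the quantity \eqref{eq:eta} is at most $\pi/6$ for some $L>\bar L$. A run of that length which met neither set would be $\pi/6$-admissible. As $|\partial D|\leq2|\partial\Omega|$, Theorem~\ref{thm:length} would give $L\leq\bar L$.
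\end{proof}

To exclude the second outcome, we show that the vehicle quickly aligns with a strong steering vector. Write $\langle\alpha\rangle$ for the distance from $\alpha$ to $2\pi\mathbb{Z}$.

\begin{lem}\label{lem:align}
Let $0<\delta\leq\pi/54$. On an interval $(s_0,s_1)$ of a run, let $\psi$ be a function with Lipschitz constant $K$. Suppose that $R(\theta)G$ makes an angle of at most $\delta$ with $e(\psi)$ and that
\begin{equation}\label{eq:strong}
|G|\sin\delta\geq K+\pi/\ell .
\end{equation}
Then $\alpha=\theta-\psi$ varies by at most $3\pi$ on the interval, and $\langle\alpha\rangle\leq2\delta$ for $s\geq s_0+2\ell$.
\end{lem}

\begin{proof}
Between pivots, $\alpha'=-|G|\sin(\alpha-\delta_s)-\psi'$ with $|\delta_s|\leq\delta$. Hence $\langle\alpha\rangle$ decreases at a rate of at least $\pi/\ell$ whenever $2\delta\leq\langle\alpha\rangle\leq\pi-2\delta$.

The first check after $s_0$ occurs by $s_0+\ell$. Whether or not it causes a pivot, the heading afterward is at least $\pi/18$ from the direction $-R(\theta)G$ used in the check. At that moment
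\[
\langle\alpha\rangle\leq\pi-\pi/18+\delta\leq\pi-2\delta .
\]
So $\langle\alpha\rangle$ is at most $2\delta$ before the next check, and it remains so. The forward axis is then within $3\delta$ of $G$, and no further pivot occurs in the interval.

Between pivots, $\alpha$ cannot move upward through $[2\delta,\pi-2\delta]+2\pi\mathbb{Z}$, nor downward through the negative of this set. It therefore varies by at most $\pi+4\delta$ on each stretch without a pivot. There is at most one pivot, and $2(\pi+4\delta)+\pi/9<3\pi$.
\end{proof}

We say that the controller \emph{succeeds within} $\bar L$ if the following holds for every initial position in $D$ with $d\geq d_0$, every initial heading, and every estimate satisfying Assumption~\ref{as:estimate}: the vehicle reaches $B$ after traveling at most $\bar L$, and $d>d_0/2$ throughout. If a pivot takes the time $t_p$, the reach time is then at most $\bar L(1/V+t_p/\ell)$.

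\subsection{Convergence Without a Wall Sensor}

A wall that absorbs power reveals itself through the flux, since $g$ points away from it.

\begin{thm}\label{thm:blind}
Let Assumption~\ref{as:passive} hold with $q\cdot n>0$ on all of $\partial\Omega$. Let $d_0$ be sufficiently small, and set $\mu=0$ and $\ell=d_0/5$. For every sufficiently large $\lambda$ there is an $\varepsilon>0$ such that \eqref{eq:control} with the pivot rule succeeds within
\begin{equation}
\bar L=2\lambda\|q\|_1+\pi|\partial\Omega| .
\end{equation}
\end{thm}

\begin{proof}
On the walls, $g\cdot\nabla d=q\cdot n>0$. For small $d_0$ there is thus a $c>0$ with $g\cdot\nabla d\geq c$ in the layer. Choose $\delta\in(0,\pi/54]$ so that the angle between $g$ and $\nabla d$ is less than $\pi/2-2\delta$ there. Let $K$ be the maximum norm of the Jacobian of $g$ in the layer, divided by $c$. Take
\begin{align*}
\lambda&\geq\max\Big\{\frac{4\pi}P,\ \frac{2(K+\pi/\ell)}{c\sin\delta}\Big\},\\
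\varepsilon&\leq\min\Big\{c\sin\delta,\ \frac1{6\lambda\bar L}\Big\}.
\end{align*}
Then $m=1$ and Lemma~\ref{lem:exit} applies.

Suppose that the run first meets $\{d=d_0/2\}$ at $s_1$, before reaching $B$. Let $s_0$ be the last earlier parameter with $d=d_0$. On $(s_0,s_1)$ let $\psi$ be a continuous argument of $g(r_c)$, so that $|\psi'|\leq K$. The vector $R(\theta)\hat g$ has norm at least $c/2$ and is within the angle $\delta$ of $g$. Hence Lemma~\ref{lem:align} applies, and $d'=e(\theta)\cdot\nabla d>0$ for $s\geq s_0+2\ell$. It follows that $d\geq d_0-2\ell>d_0/2$ at $s_1$, a contradiction.
\end{proof}

\begin{rem}
For the acoustic field with $\re\beta>0$ on every wall, the hypothesis says only that no pressure node lies exactly on a wall. The Appendix shows that this holds for an open and dense set of perturbations of any source.
\end{rem}

\subsection{Convergence With a Short-Range Wall Sensor}

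The wall term removes both the high gain and the requirement that every wall point absorbs. In particular, it permits rigid obstacles. Let $\kappa$ be the signed curvature of $\partial\Omega$ oriented by $\tau$. Its integral is $2\pi$ over $\Gamma_0$ and $-2\pi$ over each obstacle. Set
\[
Z_0=5\pi+\int_{\partial\Omega}|\kappa| .
\]

\begin{thm}\label{thm:range}
Let Assumption~\ref{as:passive} hold, let $\lambda P>2\pi$, and let $m$ be given by \eqref{eq:m}. Set
\begin{equation}\label{eq:Lrange}
\bar L=m\big(2\lambda\|q\|_1+(\pi+6Z_0)|\partial\Omega|\big)
\end{equation}
and let $\varepsilon\leq\min\{1,1/(6\lambda\bar L)\}$. There is an $\ell>0$ such that, for every sufficiently small $d_0$, the controller \eqref{eq:control} with $\mu=2Z_0/d_0$ and the pivot rule succeeds within $\bar L$.
\end{thm}

\begin{proof}
Let $q_{\max}=\max_{\overline D}|q|$ and $K=2\max|\kappa|$. Choose $\ell$ so that
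\begin{equation}\label{eq:ell}
2\ell(K+\lambda q_{\max})=\pi/2 .
\end{equation}
For small $d_0$ we have $d_0\max|\kappa|\leq1/2$, and the layer has area at most $\frac32d_0|\partial\Omega|$. Then $\|\nabla Z\|_1\leq3Z_0|\partial\Omega|$, and Lemma~\ref{lem:exit} applies.

As before, suppose that the run crosses from $d=d_0$ at $s_0$ to $d=d_0/2$ at $s_1\leq\bar L$, staying in the layer in between. Let $\psi$ be a continuous argument of $\tau(r_c)$, and put $\alpha=\theta-\psi$. Let $\varsigma(s)$ be the oriented arclength coordinate of the nearest wall point. In tubular coordinates,
\[
\varsigma'=\frac{\cos\alpha}{1-\kappa d},\qquad\psi'=\kappa\varsigma',\qquad|\psi'|\leq K .
\]
The vector $R(\theta)G$ differs from $\mu\tau$ by at most $\lambda(q_{\max}+1)$, and $\mu\to\infty$ as $d_0\to0$. For any fixed $\delta\in(0,\pi/54]$, Lemma~\ref{lem:align} therefore applies once $d_0$ is small.

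Across the interval, $Z$ increases from $0$ to $Z_0$. By \eqref{eq:defect} and the two lemmas,
\begin{equation}\label{eq:barrier}
Z_0\leq3\pi+\frac\pi6+\int_{s_0}^{s_1}\big(\psi'-\lambda g\cdot e^\perp\big)\,ds .
\end{equation}
By \eqref{eq:ell}, the part of the integral with $s\leq s_0+2\ell$ is at most $\pi/2$. On the remaining part $\langle\alpha\rangle\leq2\delta$. There $\varsigma'>0$, $\varsigma'=1+O(\delta+d_0)$ and $e^\perp=-n+O(\delta)$, so
\begin{equation}\label{eq:wallform}
\psi'-\lambda g\cdot e^\perp\leq(\kappa-\lambda\,q\cdot n)\,\varsigma'+C(\delta+d_0).
\end{equation}
On the right, $\kappa$ and $q\cdot n$ are evaluated at the nearest wall point. The constant $C$ depends only on the room, $q$ and $\lambda$. Since $\bar L$ does not depend on $\delta$ or $d_0$, we can choose first $\delta$ and then $d_0$ so that $C(\delta+d_0)\bar L\leq\pi/2$.

The first term in \eqref{eq:wallform} integrates $\kappa-\lambda\,q\cdot n$ forward along one wall. A full circuit of $\Gamma_0$ contributes $2\pi-\lambda P<0$. A full circuit of an obstacle contributes at most $-2\pi$. The final partial circuit contributes at most $\int_{\partial\Omega}|\kappa|$. Hence \eqref{eq:barrier} gives
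\[
Z_0\leq4\pi+\frac\pi6+\int_{\partial\Omega}|\kappa|<Z_0,
\]
a contradiction. The run therefore reaches $B$.
\end{proof}

The threshold is sharp here too. The circles of Remark~\ref{rem:sharp} that lie outside the layer activate neither the wall term nor a pivot.

\subsection{Results for an Acoustic Source}

The law \eqref{eq:control} with the pivot rule satisfies the hypotheses of Proposition~\ref{prop:servo}. For the field \eqref{eq:helmholtz}, Theorems~\ref{thm:blind} and \ref{thm:range} therefore hold for the actual closed loop with the estimator \eqref{eq:estimator}, once $a$, $T$ and $\bar w$ are small enough. Since $a<d_0/2$, the arm also clears the walls.

The interference pattern becomes arbitrarily fine as $k$ grows, but the bound \eqref{eq:Lrange} need not grow with it. To show this we use an estimate of Baskin, Spence and Wunsch \cite[Th.~1.8]{baskin}. Let $\Omega$ be bounded and smooth, and let $\beta$ be smooth, real and positive. If $u_1\in H^1(\Omega)$ solves $\Delta u_1+k^2u_1=0$, then
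\begin{multline}\label{eq:bsw}
\|\nabla u_1\|_{L^2(\Omega)}+k\|u_1\|_{L^2(\Omega)}\\
\leq C\|\partial_nu_1-ik\beta u_1\|_{L^2(\partial\Omega)},
\end{multline}
with $C$ independent of $k\geq1$.

\begin{thm}\label{thm:uniform}
Let $\Omega$ be simply connected, let $\beta$ be smooth, real and positive, and let $f=\delta_{r^*}$ in \eqref{eq:helmholtz}. There are a gain $\lambda$ and a length $L^*$, depending only on $\Omega$, $\beta$ and $r^*$, with the following property. For every $k\geq1$ and every target disk $B$, the controller of Theorem~\ref{thm:range} with gain $\lambda$ succeeds within $L^*$. The parameters $\ell$, $d_0$, $a$, $T$ and $\bar w$ may depend on $k$ and $B$.
\end{thm}

\begin{proof}
It suffices to show that $\int_\Omega|q|\leq C$ and $P\geq c>0$, with constants independent of $k$. Then $\lambda=4\pi/c$ gives $m=1$ and a uniform bound in \eqref{eq:Lrange}.

Put $\varrho=|x-r^*|$ and write $u=u_0+u_1$, where $u_0=\frac i4H_0^{(1)}(k\varrho)$ is the free-field solution. The standard bounds on Hankel functions give
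\[
|u_0|\leq C(k\varrho)^{-1/2},\qquad|\nabla u_0|\leq C\big(k^{1/2}\varrho^{-1/2}+\varrho^{-1}\big).
\]
The right side of \eqref{eq:bsw} is therefore at most $Ck^{1/2}$. Hence $\|u_1\|_{L^2}\leq Ck^{-1/2}$ and $\|u_1\|_{H^1}\leq Ck^{1/2}$. Ladyzhenskaya's inequality $\|u_1\|_{L^4}^2\leq C\|u_1\|_{L^2}\|u_1\|_{H^1}$ gives $\|u_1\|_{L^4}\leq C$. It follows that $\|u\|_{L^2}\leq Ck^{-1/2}$ and $\|u\|_{L^3}\leq C$. Since $\varrho^{-1/2}\in L^2$ and $\varrho^{-1}\in L^{3/2}$, H\"older's inequality yields
\[
\int_\Omega|q|\leq Ck^{1/2}\|u\|_{L^2}+C\|u\|_{L^3}\leq C .
\]

For the lower bound, apply Green's identity to $u$ and the Bessel function $u_2=J_0(k\varrho)$, which solves the homogeneous equation and equals $1$ at $r^*$:
\[
-1=\int_{\partial\Omega}u\,(ik\beta u_2-\partial_nu_2).
\]
The factor in parentheses is bounded by $Ck^{1/2}$ on $\partial\Omega$. Thus $k\|u\|_{L^2(\partial\Omega)}^2$ is bounded below by a positive constant. Since $\partial\Omega=\Gamma_0$, we conclude that $P=k\int_{\partial\Omega}\beta|u|^2\geq c$.
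\end{proof}

\section{Conclusions}

In a passive planar room whose outer wall absorbs power, energy balance can take the place of unimodality in source seeking. A unicycle that steers in proportion to the lateral upstream flux cannot be trapped when $\lambda P>2\pi$. With a one-bit pivot rule and accurate enough estimates, it reaches the source from every pose outside a thin wall layer. This requires either a high gain and absorption at every wall point, or a short-range wall sensor. For a tone, the servo arm of \cite{servo} supplies the flux if the microphone phase is retained.

The argument is planar. It does not cover a point microphone in a general three-dimensional room, where the horizontal flux at a single height need not satisfy Assumption~\ref{as:passive}. The arm length, servo rate, noise tolerance and wall clearance that the proofs allow depend on the field, and we have not evaluated them experimentally.

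\appendix[Genericity of Absorption at Every Wall Point]

\begin{prop}
Let $\re\beta>0$ on $\partial\Omega$, and fix $k$ and a source $f$ in \eqref{eq:helmholtz}. The set of $f_1\in L^2(B')$ for which the source $f+f_1$ gives $q\cdot n>0$ on all of $\partial\Omega$ is open and dense.
\end{prop}

\begin{proof}
Write $u[f_1]$ for the solution with source $f_1$. By elliptic regularity, $f_1\mapsto u[f_1]$ is continuous from $L^2(\Omega)$ to $H^2(\Omega)\subset C(\overline\Omega)$. For $x\in\partial\Omega$ we therefore have $u[f_1](x)=\int_\Omega H_xf_1$ for some $H_x\in L^2(\Omega)$.

Take $f_1=-(\Delta+k^2)U$, where $U$ is smooth and satisfies the boundary condition, so that $u[f_1]=U$. Compactly supported $U$ show that $(\Delta+k^2)H_x=0$, so $H_x$ is real analytic in $\Omega$. A function $U$ equal to $1-ik\beta d$ near the walls, with $\beta$ extended along normals, shows that $H_x\not\equiv0$. Hence $H_x$ does not vanish identically on $B'$, and some source in $L^2(B')$ has a nonzero field at $x$.

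By compactness, $\partial\Omega$ is covered by finitely many closed arcs $I_j$ with sources $f^j\in L^2(B')$ such that $u[f^j]$ has no zero on $I_j$. Fix $f_1\in L^2(B')$. For $\zeta\in\mathbb{C}$, the field $u[f+f_1+\zeta f^j]$ has a zero on $I_j$ only if $\zeta$ lies in the image of $I_j$ under the smooth map $-u[f+f_1]/u[f^j]$. That image has zero area. So the set of $f_1$ for which $u[f+f_1]$ has no zero on $I_j$ is dense, and it is open by continuity. The intersection of these finitely many sets is open and dense, and on it $q\cdot n=k\re\beta\,|u|^2>0$.
\end{proof}

\end{document}
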